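# Stopping the Gradient Random Walk in Very Deep Gaussian Feedforward Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When a random error vector is back-propagated through $D$ layers of width $N$ with independent Gaussian weights, the logarithm of its squared norm has variance about $2D/N$ for linear units and $5D/N$ for ReLU units. We determine how far a change of activation function can reduce this variance. For large $N$, the optimum over all activations is of order $\min(D/N,1)$. If $D\ll N$, no activation improves on the constant 2. If $D\gg N$, the random walk can be stopped. With zero biases and the activation $\operatorname{sign}(x)|x|^{1-\kappa/N}$, for fixed $0<\kappa<1/2$, the variance is bounded uniformly in depth. The same holds for $\mathrm{ReLU}(x)^{1-\kappa/N}$ with $0<\kappa<1$, conditionally on at least a quarter of the units being active in every layer. We compute the limit law and show that the walk returns when $\kappa$ exceeds these ranges. Layer-dependent gains keep the mean bounded as well. With a single gain, and $\kappa$ matched to the depth, square-root growth of the log-norm becomes cube-root growth. Only one direction can be stabilized: for every activation, the logarithm of the squared area spanned by two back-propagated vectors contains an independent random walk of variance at least $2D/N$.

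## 1 Introduction

A back-propagated error signal is multiplied by one random matrix per layer, so its norm tends to change exponentially with depth. Sussillo and Abbott (2014) observed that the log-norm performs a random walk, and chose the gain of the weights to remove its drift. The remaining fluctuation is of order $\sqrt{D/N}$, and their remedy for it is to widen the network.

Later work has confirmed this picture. Hanin and Nica (2020) proved a log-normal limit for ReLU networks, with variance $5D/N$. Kogler et al. (2026) proved a central limit theorem for the activation norms of leaky ReLU networks at fixed width. Hanin (2022) computed gradient fluctuations for smooth activations to first order in $D/N$, and Caesar (2026) studied the walk for tanh networks. Known ways of avoiding the walk change the weights, by making them orthogonal (Saxe et al., 2014; Lu et al., 2020; Meterez et al., 2023) or orthogonal and mirrored (Balduzzi et al., 2017). Self-normalizing activations (Klambauer et al., 2017) stabilize the forward signal, and shaped activations (Li et al., 2022) control correlations when $D$ is comparable to $N$. We know of no earlier activation with a depth-independent log-gradient variance under independent Gaussian weights, and of no lower bound covering all activations.

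Here we keep the Gaussian weights and optimize over the activation. We first prove lower bounds that require no regularity of the activation. We then match their order by lowering the exponent of a linear or ReLU unit by $\kappa/N$. This gives the forward log-norm a weak restoring force. If the force is weak enough, the gradient norm stays tied to the forward norm and stops wandering too.

## 2 Analysis and Proposed Activation

### 2.1 The Error Gradient Given the Forward Pass

We consider the network
$$
a_d=g_dW_dh_{d-1}+b_d,\qquad h_d=f(a_d),\qquad d=1,\dots,D .
$$
The $W_d$ are independent $N\times N$ matrices with i.i.d. $\mathcal N(0,1/N)$ entries, $N\ge2$, and the gains $g_d$ are positive. The input and biases are independent of the weights. The gradient with respect to $h_d$ obeys
$$
\delta_{d-1}=g_dW_d^T\Lambda_d\delta_d,\qquad \Lambda_d=\operatorname{diag}f'(a_d).
$$
Following Sussillo and Abbott, we back-propagate a random vector: $\delta_D$ is uniform on the unit sphere and independent of everything else. Put $Z_d=|\delta_d|^2$ and $Z=Z_0$.

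Let $\psi$ be the digamma function, so that $\operatorname{Var}\ln\chi^2_n=\psi'(n/2)\ge 2/n$. In a linear network, $Z$ is proportional to a product of $D$ independent $\chi_N^2$ variables (Cohen and Newman, 1984). Hence $\operatorname{Var}\ln Z=D\psi'(N/2)\sim2D/N$.

We use a standard Gaussian conditioning. Let $e_d=h_d/|h_d|$, or a fixed unit vector if $h_d=0$. Let the columns of $O_d$ be an orthonormal basis of $e_d^\perp$, chosen as a measurable function of $e_d$. Write
$$
\sqrt N\,W_d=x_de_{d-1}^T+G_dO_{d-1}^T .
$$
Given the earlier layers, $x_d\in\mathbb R^N$ and $G_d\in\mathbb R^{N\times(N-1)}$ are independent standard Gaussians. The forward pass is determined by the input, the biases and the $x_d$. Let $\mathcal F$ be the $\sigma$-field that these generate. The $G_d$ are then independent of each other and of $(\mathcal F,\delta_D)$.

Set $y_d=G_d^T\Lambda_d\delta_d/|\Lambda_d\delta_d|$, using a fixed unit vector in place of the ratio if $\Lambda_d\delta_d=0$. Then
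$$
\delta_{d-1}=\frac{g_d}{\sqrt N}\Big(\langle x_d,\Lambda_d\delta_d\rangle\,e_{d-1}+|\Lambda_d\delta_d|\,O_{d-1}y_d\Big).\tag{1}
$$
Given $\mathcal F$, $\delta_D$ and all $G_j$ with $j\ne d$, the vector $y_d$ is standard Gaussian in $\mathbb R^{N-1}$. Revealing the $G_d$ from the top down shows that $y_1,\dots,y_D$ are i.i.d. and independent of $(\mathcal F,\delta_D)$.

The next two subsections use only that $g_d\Lambda_d$ is an $\mathcal F$-measurable matrix. They therefore cover activations depending on $N$, $D$ and the layer, single-example normalization layers, and gains fitted to the forward pass of the given input. They also hold after conditioning on any event in $\mathcal F$ of positive probability.

### 2.2 A Lower Bound for Every Activation

**Theorem 1.** *There is an absolute constant $C$ such that, whenever $\ln Z$ is square integrable, $v=\operatorname{Var}\ln Z$ satisfies*
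$$
v\ \ge\ \frac{2D}{N}\Big(1-C(v+1/N)^{1/5}\Big)_+^2 .\tag{2}
$$
*In particular, there are absolute constants $c>0$ and $N_0$ with $v\ge c\min(D/N,1)$ for $N\ge N_0$. If $D/N\to0$, then $v\ge(2-o(1))D/N$.*

A small variance forces the Jacobian to spread over many directions. The first term of (1) supplies only one direction, so the second term must carry the gradient, and it brings the fluctuations of $|y_d|$ with it.

*Proof.* Write $\delta_0=K\delta_D$, and rescale $K$ by a constant so that $\mathbb E\ln Z=0$.

*Step 1: no singular value dominates.* Let $\sigma=\|K\|_{\rm op}/\sqrt N$. Multiplying $\delta_D$ by an independent radius gives a vector $\gamma\sim\mathcal N(0,I/N)$ with
$$
V:=\mathbb E(\ln|K\gamma|^2)^2\le v+C/N .
$$
We may assume $V\le1$, since otherwise (2) is trivial for large $C$.

Given $K$, we have $|K\gamma|^2=\sigma^2n^2+Y$, where $n$ is standard normal and independent of $Y$. The density of $n^2$ is decreasing, so for $0<\eta\le1$,
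$$
\mathbb P\big(\big||K\gamma|^2-1\big|\le\eta\ \big|\ K\big)\le\mathbb P(n^2\le2\eta/\sigma^2\mid K)\le\sqrt{2\eta}/\sigma .
$$
This is at most $1/2$ when $\sigma^2\ge8\eta$. By Markov's inequality,
$$
\mathbb P(\sigma^2\ge8\eta)\le2\,\mathbb P\big(\big|\ln|K\gamma|^2\big|>\eta/2\big)\le8V/\eta^2 .
$$
Taking $\eta=V^{2/5}$ gives $\mathbb E\min(\sigma,1)\le11V^{1/5}$.

*Step 2: the first term of (1) contributes little.* Fix $d$. Let $K^0$ and $K^-$ be obtained from $K$ by replacing $G_d$ with $0$ and with $-G_d$, respectively. Then $K^0=(K+K^-)/2$ has rank at most one, and $K^-$ has the law of $K$. For $X=K^0\delta_D$ we therefore have
$$
\mathbb E\min(|X|,1)\le\mathbb E\min(\|K^0\|_{\rm op}/\sqrt N,1)\le22V^{1/5}.\tag{3}
$$

Condition on $\mathcal F$, $\delta_D$ and the $G_j$ with $j\neq d$. By (1), $\delta_0=X+Hy_d$, where $X$ and the matrix $H$ are now fixed. Let $\mathcal W=\{|\ln Z|<1\}$. On this event $1/2<|\delta_0|<2$.

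Suppose $|X|\ge4$. Then $\mathcal W$ requires the centered Gaussian $\langle Hy_d,X\rangle/|X|$ to lie within 2 of $-|X|$. Whatever its variance, its density on that interval is at most $1/(2|X|)$. So $\mathcal W$ has conditional probability at most $2/|X|$. Using the trivial bound when $|X|<4$, we obtain
$$
\mathbb E\big[\mathbf 1_{\mathcal W}|X|/|\delta_0|\big]\le8\,\mathbb E\min(|X|,1)\le176V^{1/5}.\tag{4}
$$

*Step 3: every layer contributes variance.* Let $\Phi$ be $\ln Z$ clipped to $[-1,1]$. Under the same conditioning, $\Phi$ is a bounded Lipschitz function of $y_d$. Gaussian integration by parts gives
$$
\operatorname{Cov}(\Phi,|y_d|^2)=\mathbb E\langle y_d,\nabla_{y_d}\Phi\rangle
=2\,\mathbb E\Big[\mathbf 1_{\mathcal W}\Big(1-\frac{\langle\delta_0,X\rangle}{|\delta_0|^2}\Big)\Big]\ge2\big(1-v-176V^{1/5}\big).
$$
The variables $|y_d|^2$ are independent, each with variance $2(N-1)$. Bessel's inequality yields
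$$
v\ge\operatorname{Var}\Phi\ge\sum_{d=1}^D\frac{\operatorname{Cov}(\Phi,|y_d|^2)^2}{2(N-1)},
$$
which proves (2).

Choose $v_0$ and $N_0$ with $C(v_0+1/N_0)^{1/5}\le1/2$. For $N\ge N_0$, either $v\ge v_0$ or $v\ge D/(2N)$. For the last assertion we may assume $v\le2D/N$, and then the bracket in (2) tends to 1. ∎

### 2.3 Two Directions Always Perform a Random Walk

Back-propagate a second, independent uniform vector $\delta'_D$ through the same network at the same input. Let $\mathcal A=|\delta_0\wedge\delta_0'|^2$ be the squared area spanned by the two results.

**Theorem 2.** *For every activation,*
$$
\ln\mathcal A=\sum_{d=1}^D\ln\xi_d+Y,
$$
*where the $\xi_d$ are i.i.d. $\chi^2_{N-1}$ and $Y\in[-\infty,\infty)$ is independent of them. Consequently, $\ln\mathcal A$ lies in any given interval of length $r$ with probability at most $r\sqrt{N/(2D)}$.*

*Proof.* Condition on $\mathcal F$, the two output vectors and $G_{d+1},\dots,G_D$. Every plane contains a unit vector orthogonal to $x_d$. We can therefore write
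$$
\Lambda_d\delta_d\wedge\Lambda_d\delta_d'=\lambda\,w_1\wedge w_2,\qquad\lambda\ge0,
$$
with $w_1,w_2$ orthonormal and $w_2\perp x_d$. Choose this basis by a measurable rule that depends only on $x_d$ and the oriented plane, with a fixed plane if $\lambda=0$.

The vectors $z_d'=G_d^Tw_1$ and $z_d=G_d^Tw_2$ are independent standard Gaussians, and
$$
\delta_{d-1}\wedge\delta_{d-1}'=|z_d|\cdot\frac{\lambda g_d^2}{N}\big(\langle x_d,w_1\rangle e_{d-1}+O_{d-1}z_d'\big)\wedge O_{d-1}\frac{z_d}{|z_d|}.
$$
The factor $|z_d|$ does not affect the plane passed to the next step. By induction, $\mathcal A$ equals $\prod_d|z_d|^2$ times a function of $\mathcal F$, the output vectors, the $z_d'$ and the directions $z_d/|z_d|$. All of these are independent of the radii. Take $\xi_d=|z_d|^2$.

The sum $\sum_d\ln\xi_d$ has a log-concave density and variance at least $2D/N$. A log-concave density on the line is bounded by the reciprocal of its standard deviation (Lovász and Vempala, 2007). Conditioning on $Y$ finishes the proof. ∎

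Let $\Theta$ be the angle between $\delta_0$ and $\delta_0'$, so that $\mathcal A=|\delta_0|^2|\delta_0'|^2\sin^2\Theta$. Chebyshev's inequality and Theorem 2 give, for all $r,s>0$,
$$
\mathbb P(\sin^2\Theta\ge e^{-r})\le\frac{2v}{s^2}+(4s+r)\sqrt{\frac N{2D}} .\tag{5}
$$
Thus, if $D/N\to\infty$ and $v=o(D/N)$, then $\sin\Theta\to0$ in probability.

### 2.4 Activations That Stop the Walk

From now on the biases are zero, the gains are deterministic, and $h_0\ne0$ is fixed. Put $p=1-\kappa/N$. We treat two cases together:
$$
f(x)=\operatorname{sign}(x)|x|^p\quad(\nu=1),\qquad\qquad f(x)=\max(x,0)^p\quad(\nu=2).
$$
A rectified network eventually dies, so some conditioning is needed. For $\nu=2$ we condition throughout on every layer having at least $N/4$ active units. This event has probability at least $1-De^{-N/8}$. It involves only the signs of each $x_d$ separately, so the $x_d$ remain i.i.d. For $\nu=1$ there is no conditioning, and all units count as active.

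Let $\ell_d=\ln(|h_d|^2/N)$.

**Theorem 3.**

**(a)** *Fix $0<\kappa_1<\nu/2$. There are $C$ and $N_0$, depending only on $\kappa_1$, such that for $N\ge N_0$, $0\le\kappa\le\kappa_1$, all gains and all $0\le d\le D$,*
$$
\big\|\ln Z_d-2(D-d)\ln p-(\ell_D-\ell_d)\big\|_{L^4}\le C,\tag{6}
$$
$$
\operatorname{Var}\ln Z_d\le C\big(1+\min(D/N,1/\kappa)\big).\tag{7}
$$

**(b)** *Fix $0<\kappa<\nu/2$, and let $N\to\infty$ and $D/N\to\infty$. With $\mu=2D\ln p+\mathbb E\ell_D-\ell_0$,*
$$
\ln Z-\mu\ \Longrightarrow\ \mathcal N\Big(0,\frac{3\nu-1}{2\kappa}\Big)+\ln\chi^2_1-\ln\chi^2_{1-2\kappa/\nu},
$$
*where the three terms are independent. Moreover,*
$$
\operatorname{Var}\ln Z\to\frac{3\nu-1}{2\kappa}+\frac{\pi^2}2+\psi'\Big(\frac12-\frac\kappa\nu\Big).\tag{8}
$$

**(c)** *Fix $\kappa>\nu/2$. In the same limit there are constants $\mu'$ such that $(\ln Z-\mu')/\sqrt{D/N}\Longrightarrow\mathcal N(0,4\nu)$.*

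The proof rests on two exact recursions. Write $a_d=s_dx_d$, where $s_d^2=g_d^2e^{\ell_{d-1}}$. Homogeneity gives $h_d=s_d^pf(x_d)$, so
$$
\ell_d=p(\ell_{d-1}+\ln g_d^2)+\zeta_d,\qquad\zeta_d=\ln(|f(x_d)|^2/N).\tag{9}
$$
The $\zeta_d$ are i.i.d. For $p=1$ this is a random walk. For $p<1$ it is a stable autoregression.

For the backward pass, let $M_d$ be diagonal, with entries $|x_{d,i}|^{p-1}$ on active units and 0 elsewhere. Then $\Lambda_d=ps_d^{p-1}M_d$ and $M_dx_d=f(x_d)$. This gives Euler's identity
$$
\langle\delta_{d-1},h_{d-1}\rangle=p\langle\delta_d,h_d\rangle .
$$
Changing the sign of $\delta_D$ if necessary, we take these inner products to be positive. Write
$$
\delta_d=\langle\delta_d,e_d\rangle\big(e_d+\sqrt{R_d}\,u_d\big),
$$
with $u_d$ a unit vector orthogonal to $e_d$. Iterating Euler's identity gives
$$
\ln Z_d=2(D-d)\ln p+\ell_D-\ell_d+\ln\frac{1+R_d}{1+R_D}.\tag{10}
$$
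Substituting into (1), we find that all gains cancel:
$$
R_{d-1}=\frac{|y_d|^2\,\big|M_d(e_d+\sqrt{R_d}\,u_d)\big|^2}{|f(x_d)|^2},\qquad u_{d-1}=O_{d-1}\frac{y_d}{|y_d|}.\tag{11}
$$

Define
$$
A_d=\frac{|y_d|^2|M_du_d|^2}{|f(x_d)|^2},\qquad B_d=\frac{|y_d|^2|M_de_d|^2}{|f(x_d)|^2},\qquad\omega_d=\frac{|\langle M_du_d,M_de_d\rangle|}{|M_du_d||M_de_d|}.
$$
The length and direction of a standard Gaussian vector are independent. Hence the triples $(x_d,O_d^Tu_d,|y_d|)$, $1\le d\le D$, are i.i.d. with independent components. They are also independent of $R_D$, which has the law of a ratio $\chi^2_{N-1}/\chi^2_1$ of independent variables. Since $e_d=f(x_d)/|f(x_d)|$, the tuples $(A_d,B_d,\omega_d,\zeta_d)$ are i.i.d. and independent of $R_D$.

Expanding (11) gives
$$
|R_{d-1}-A_dR_d-B_d|\le2\omega_d\sqrt{A_dR_dB_d}\le\omega_d(A_dR_d+B_d).\tag{12}
$$
With $A^\pm=(1\pm\omega)A$ and $B^\pm=(1\pm\omega)B$, we obtain
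$$
A_d^-R_d+B_d^-\le R_{d-1}\le A_d^+R_d+B_d^+ .\tag{13}
$$
These are random affine recursions of the kind studied by Kesten (1973). Their stability depends on the sign of the mean of $\ln A^\pm$.

### 2.5 Calculation for a Single Layer

We drop the index $d$ and restrict $\kappa$ to a bounded interval $[0,\bar\kappa]$. Write $X=O_*(\eta)$ if, for every fixed $r$, $\|X\|_{L^r}\le C_r\eta$ for all large $N$, uniformly in $\kappa$. By Hölder's inequality, such bounds can be multiplied.

**Lemma 4.** *Let $(\hat A,\hat B)$ be any of $(A,B)$, $(A^+,B^+)$ and $(A^-,B^-)$.*

1. *We have $\omega=O_*(N^{-3/2})$ and $\hat B=\nu+O_*(N^{-1/2})$. Each of $\hat A$, $1/\hat A$, $1/\hat B$ and $1/(1-\omega)$ is $O_*(1)$.*
2. *We have $\ln\hat A=O_*(N^{-1/2})$. Its mean is $(2\kappa-\nu)/N$ and its variance is $4\nu/N$, both up to $O(N^{-3/2})$.*
3. *We have $\zeta-\mathbb E\zeta=O_*(N^{-1/2})$ and $\operatorname{Var}\zeta=(3\nu-1)/N+O(N^{-3/2})$.*

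*Consequently, for each fixed real $\alpha$,*
$$
\mathbb E\hat A^\alpha=1+\frac{\alpha(2\kappa-\nu)+2\nu\alpha^2}{N}+O(N^{-3/2}).\tag{14}
$$

*Proof.* Put $\varepsilon=\kappa/N$. Let $Q$ project onto the active coordinates, and let $m$ be their number. Then $m\ge N/4$ and $m=N/\nu+O_*(\sqrt N)$.

Given $x$, the vector $|y|u$ is standard Gaussian in $e^\perp$. Realize it as $\gamma_\perp=\gamma-\langle\gamma,e\rangle e$, with $\gamma$ standard Gaussian and independent of $x$. Set
$$
U=|Q\gamma_\perp|^2,\qquad S=|Qx|^2 .
$$
Given $m$, these are independent $\chi^2_{m-1}$ and $\chi^2_m$ variables.

*Crude bounds.* The largest and smallest active entries of $M$ satisfy
$$
M_{\max}\le\Big(\sum_i|x_i|^{-1/2}\Big)^{2\varepsilon},\qquad1/M_{\min}\le|x|^\varepsilon .
$$
By Jensen's inequality both are $O_*(1)$, since $N^\varepsilon\to1$. Thus $|M\gamma_\perp|^2$, $|f(x)|^2$ and $|Me|^2$ are within factors $O_*(1)$ of $U$, $S$ and $1$, respectively. This bounds $A$, $1/A$, $1/B$ and all denominators below.

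Since $Q\gamma_\perp\perp e$, the area spanned by $M\gamma_\perp$ and $Me$ is at least $M_{\min}^2\sqrt U$. Hence $\sqrt{1-\omega^2}\ge(M_{\min}/M_{\max})^2$, and $1/(1-\omega)=O_*(1)$.

*Expansion.* Taylor's theorem gives $|x_i|^{-2\varepsilon}=1-2\varepsilon\ln|x_i|+O_*(N^{-2})$. Let $n$ be standard normal, and set $k_0=\mathbb E\ln|n|$ and $k_2=\mathbb E[n^2\ln|n|]$. Integration by parts gives $k_2-k_0=1$. Conditioning on $m$ and using moment bounds for independent sums, we get
$$
|f(x)|^2=S-2\varepsilon mk_2+O_*(N^{-1/2}),\qquad|M\gamma|^2=|Q\gamma|^2-2\varepsilon mk_0+O_*(N^{-1/2}).
$$

The same expansion shows that $w=(M^2-Q)e$ has $|w|=O_*(1/N)$. Since $w$ depends only on $x$,
$$
|Me|^2=1+O_*(1/N),\qquad\langle M\gamma_\perp,Me\rangle=\langle\gamma_\perp,w\rangle=O_*(1/N).
$$
These estimates give the assertions about $\omega$ and $\hat B$. They also give
$$
|M\gamma|^2=|M\gamma_\perp|^2+\langle\gamma,e\rangle^2+O_*(1/N).
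$$
Because $|Q\gamma|^2=U+\langle\gamma,e\rangle^2$, it follows that
$$
|M\gamma_\perp|^2=U-2\varepsilon mk_0+O_*(N^{-1/2}).
$$

Both $m/U$ and $m/S$ equal $1+O_*(N^{-1/2})$, and $\ln(1\pm\omega)=O_*(N^{-3/2})$. Taking logarithms yields
$$
\ln\hat A=\ln(U/S)+2\varepsilon+O_*(N^{-3/2}),\qquad\zeta=\ln(S/N)-2\varepsilon k_2+O_*(N^{-3/2}).
$$

Given $m$, the variable $\ln(U/S)$ has mean
$$
\psi\big(\tfrac{m-1}2\big)-\psi\big(\tfrac m2\big)=-1/m+O(m^{-2})
$$
and variance $4/m+O(m^{-2})$. This proves item 2. Up to exponentially small errors, $S$ has mean $N/\nu$ and variance $2N/\nu+(\nu-1)N/\nu^2$. Expanding $\ln S$ about this mean proves item 3.

Finally, expand $e^{\alpha\ln\hat A}$ to second order. The remainder is at most $C|\ln\hat A|^3(\hat A^\alpha+1)=O_*(N^{-3/2})$, which gives (14). ∎

### 2.6 Proof of Theorem 3

**Part (a).** Fix $d$, put $n=D-d$, and renumber the layers above $d$ as $1,\dots,n$. Let $P_j^\pm=A_1^\pm\cdots A_j^\pm$, with $P_0^\pm=1$. Iterating (13) gives $Y^-\le R_d/N\le Y^+$, where
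$$
Y^\pm=\frac1N\sum_{j=1}^nP_{j-1}^\pm B_j^\pm+P_n^\pm\frac{R_D}N .\tag{15}
$$

Choose $0<\alpha<1/2-\kappa_1/\nu$. By (14), $\mathbb E(A^+)^\alpha\le e^{-b/N}$ for some $b>0$ and all large $N$. Also by (14), $\mathbb EP_j^\pm$ and $\mathbb E(1/P_j^\pm)$ are bounded uniformly over $j\le N$.

Divide the sum in $Y^+$ into blocks of length $N$. Including the factor $1/N$, block $i\ge0$ equals $P_{iN}^+$ times an independent variable of bounded mean. Subadditivity of $x^\alpha$ and Jensen's inequality give
$$
\mathbb E(Y^+)^\alpha\le C\sum_{i\ge0}e^{-bi}+e^{-bn/N}\,\mathbb E(R_D/N)^\alpha\le C.\tag{16}
$$
The last expectation is bounded because $\alpha<1/2$.

For the lower tail, suppose first that $n\ge N$. Keeping only the first block and using convexity,
$$
\frac1{Y^-}\le\frac1N\sum_{j=1}^N\frac1{P_{j-1}^-B_j^-}.
$$
If $n<N$, use instead $1/Y^-\le N/(P_n^-R_D)$. In both cases $\mathbb E(1/Y^-)\le C$.

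Thus $\ln((1+R_d)/N)$ is bounded in $L^4$, uniformly in $N$, $D$, $d$ and $\kappa$. Equation (10) now proves (6). By (9),
$$
\operatorname{Var}\ell_d=\operatorname{Var}\zeta\,\sum_{j<d}p^{2j}\asymp\min(d/N,1/\kappa).\tag{17}
$$
Together with (6), this proves (7).

**Part (b).** Take $d=0$ and fix an integer $T$. Let $Y_T^\pm$ consist of the first $TN$ terms of the sum in (15). The argument for (16) gives
$$
\mathbb E(Y^+-Y_T^+)^\alpha\le Ce^{-bT}.
$$
Moreover,
$$
1\le\frac{Y_T^+}{Y_T^-}\le\prod_{j\le TN}\frac{1+\omega_j}{1-\omega_j}\longrightarrow1
$$
in probability, by Lemma 4. So $Y_T^-$ approximates $R_0/N$ in probability if we let first $N$ and then $T$ tend to infinity.

Lemma 4 and Donsker's theorem for triangular arrays show that $\ln P^-_{\lfloor tN\rfloor}$ converges, as a process on $[0,T]$, to $2\sqrt\nu\,\beta_t-(\nu-2\kappa)t$. Here $\beta$ is standard Brownian motion. Replacing every $B_j^-$ by $\nu$ changes $Y_T^-$ by $o(1)$ in $L^1$. Therefore
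$$
Y_T^-\Longrightarrow\nu\int_0^Te^{2\sqrt\nu\,\beta_t-(\nu-2\kappa)t}\,dt .
$$

Dufresne (1990) proved that, for $a,s>0$, the integral $\int_0^\infty e^{s\beta_t-at}dt$ has the law of $2/(s^2\Gamma)$, where $\Gamma$ is Gamma distributed with shape $2a/s^2$ and scale 1. Letting $T\to\infty$ gives
$$
N/R_0\Longrightarrow\chi^2_{1-2\kappa/\nu}.
$$
Also $N/(1+R_D)\Rightarrow\chi_1^2$.

Next, $\ell_D-\mathbb E\ell_D=\sum_jp^{D-j}(\zeta_j-\mathbb E\zeta)$. By Lemma 4 and Lyapunov's central limit theorem, this converges to $\mathcal N(0,(3\nu-1)/(2\kappa))$. Since $D/N\to\infty$, deleting the terms with $j\le TN$ changes it by $o(1)$ in $L^2$. The remaining sum, $Y_T^-$ and $R_D$ are independent. Inserting the three limits into (10) proves the limit law.

The fourth moment of $\ell_D-\mathbb E\ell_D$ is bounded by Lemma 4. Together with (6), this gives uniform integrability of $(\ln Z-\mu)^2$. Equation (8) follows, since $\psi'(1/2)=\pi^2/2$.

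**Part (c).** For $\kappa>\nu/2$, equation (14) provides $\alpha,b>0$ with $\mathbb E(A^-)^{-\alpha}\le e^{-b/N}$. Hence
$$
e^{bn/N}\big(A_D^-\cdots A_{D-n+1}^-\big)^{-\alpha}
$$
is a nonnegative supermartingale in $n$, and its supremum is $O_P(1)$. By (13), there is a single variable $H=O_P(1)$ such that
$$
1/R_{D-n}\le HN^{-1}e^{-bn/(\alpha N)}\qquad\text{for all }0\le n\le D .
$$

By (12), $R_{d-1}=A_dR_d(1+\theta_d+\theta_d')$, where
$$
\theta_d=\frac{B_d}{A_dR_d},\qquad|\theta_d'|\le2\omega_d\sqrt{\theta_d}.
$$
Insert the bound on $1/R_d$ and factor out $H$ or $\sqrt H$. Taking expectations of the remaining sums shows that $\sum_d\theta_d=O_P(1)$ and $\sum_d|\theta_d'|=O_P(1/N)$. Therefore
$$
\ln\frac{1+R_0}{1+R_D}=\sum_{d=1}^D\ln A_d+O_P(1).
$$
By (17), $\ell_D-\mathbb E\ell_D=O_P(1)$. Equation (10), Lemma 4 and Lyapunov's theorem complete the proof. ∎

## 3 Results for Initializing Deep Networks

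### 3.1 The Optimal Variance

**Corollary 5.** *There are absolute constants $c$, $C$ and $N_0$ such that, for $N\ge N_0$ and every $D$,*
$$
c\min(D/N,1)\le\inf\operatorname{Var}\ln Z\le C\min(D/N,1).
$$
*The infimum is over all activations, gains and biases, which may depend on $N$ and $D$. As $D/N\to0$, it equals $(2+o(1))D/N$.*

*Proof.* Theorem 1 gives the lower bounds. For the upper bounds, use a linear network when $D\le N$. When $D>N$, use Theorem 3(a) with $\nu=1$ and $\kappa=1/4$. ∎

For example, with $f=\mathrm{ReLU}^{1-1/(3N)}$ the limit (8) is about $22.5$, however fast $D/N$ grows. An ordinary ReLU network reaches this variance near $D=4.5N$.

### 3.2 Choice of the Gains

Normalize the input so that $|h_0|^2=N$, and put
$$
g=\exp\big(-\mathbb E\zeta/(2p)\big).
$$
At $p=1$ this is the rule of Sussillo and Abbott.

**Corollary 6.** *Fix $1/4\le\kappa_1<\nu/2$, and assume the setting of Theorem 3(a).*

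1. *If $0<\kappa\le\kappa_1$ and $g_d=g\,p^{-1-d(1-p)/p}$, then $\mathbb E(\ln Z_d)^2\le C/\kappa$ at every layer and every depth.*
2. *If $D\ge N$, $\kappa=\frac14(N/D)^{2/3}$ and all gains equal $g$, then at every layer*
$$
\|\ln Z_d\|_{L^2}+\|\ell_d\|_{L^2}\le C(D/N)^{1/3}.
$$
3. *For all sufficiently large $D/N$, all $\kappa\in[0,\kappa_1]$ and all deterministic gains,*
$$
\|\ln Z\|_{L^2}+\|\ell_D\|_{L^2}\ge c(D/N)^{1/3}.
$$

*Proof.* With the gains in item 1, equation (9) gives $\mathbb E\ell_d=-2d\ln p$. The deterministic terms in (6) then cancel, and (17) gives the bound.

With the single gain in item 2, $\mathbb E\ell_d=0$. Equations (6) and (17) bound the sum of norms by $C(1+\kappa^{-1/2}+\kappa D/N)$, which is $O((D/N)^{1/3})$.

For item 3, apply (17) if $\kappa\le(N/D)^{2/3}$. Otherwise (6) bounds the sum below by $2\kappa D/N-C$. ∎

## 4 Discussion

The square-root law is optimal, including its constant for linear units, while the depth is small compared with the width. At greater depths it is not a necessary consequence of independent Gaussian weights. A change of order $1/N$ in the exponent of the activation bounds the variance at all depths. The change must be small, since the walk returns beyond $\kappa=\nu/2$. For rectified units its variance per layer is then $8/N$, compared with $5/N$ for ReLU.

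The improvement has costs. The proposed activations depend on the width and are not differentiable at zero, so they do not satisfy the normalization $f'(0)=1$ of Sussillo and Abbott. The layer-dependent gains in Corollary 6 make the mean forward log-norm grow by about $2\kappa/N$ per layer. A single gain avoids this growth and gives the cube-root law. That exponent is optimal for the power activations in the range of Theorem 3(a), but we have not determined whether another activation can lower it while controlling both passes.

One cost is unavoidable. By (5), any activation that makes the variance $o(D/N)$ at depths $D\gg N$ sends independent error vectors onto nearly the same line. A stable gradient norm at such depths therefore does not imply a well-conditioned Jacobian. All of our results concern initialization with an independent random output error, and we have run no training experiments.
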